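# GRAPHICAL CONVERGENCE OF SUMS OF EQUIVARIANT MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pennanen, Rockafellar and Théra showed that in finite dimensions graphical convergence of maximal monotone mappings passes to sums under a condition on the limits alone, and that this fails in infinite dimensions. We characterize the groups of orthogonal transformations of a separable Hilbert space for which the conclusion holds for all equivariant sequences with maximal sums. The criterion is a density property of invariant convex sets. When it holds, and sums are taken in the variational sense, the interiority condition on the limits can be replaced by one that is automatic if either limit is densely defined. The criterion is met by translations of a torus and by rearrangements of the unit interval. It is met by the unitary group of a von Neumann algebra exactly when the commutant is finite, and it fails for translations of $\mathbb R^d$. The same criterion governs Mosco convergence of sums of invariant convex functions and product formulas for equivariant nonexpansive mappings.

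## 1. INTRODUCTION

In what follows, $H$ is a separable real Hilbert space with norm $|\cdot|$. For a maximal monotone mapping $T:H\rightrightarrows H$ we write
$$J_T=(I+T)^{-1},\qquad T_\lambda=(T^{-1}+\lambda I)^{-1}\quad(\lambda\ge0)$$
for its resolvent and its Yosida approximations. Maximal monotone mappings $T_n$ *converge graphically* to a maximal monotone $T$, written $T_n\xrightarrow{g}T$, if each point of $\operatorname{gph}T$ is a strong limit of points of $\operatorname{gph}T_n$. This is equivalent to pointwise convergence of the resolvents [2]. The normal cone mapping of a closed convex set $C$ is denoted by $N_C$, and the projection onto $C$ by $P_C$.

When the two terms of a sum are approximated separately, one would like to know from the limits alone that the sums converge. The basic result is the following [17].

**Theorem 1.1** (Pennanen, Rockafellar and Théra). *Let $\dim H<\infty$, and let $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$ be maximal monotone. If $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$, then $S_n+T_n$ is maximal for large $n$ and $S_n+T_n\xrightarrow{g}S+T$.*

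The same paper uses a Galerkin scheme to rule out a direct extension. Let $X_n$ be increasing finite-dimensional subspaces with dense union, and let $\bar x$ lie outside the union. Then $N_{X_n}\xrightarrow{g}0$, but every sum $N_{X_n}+N_{\{\bar x\}}$ is empty. Accordingly, the general infinite-dimensional results assume more about the sequences: uniform local boundedness in [4], or convergence in graph distance in [16, 19]. The sequence $N_{X_n}$ has neither property.

Linear theory offers an exception. The closed densely defined operators affiliated with a finite von Neumann algebra can always be added, by a theorem of Murray and von Neumann [15], and their addition is continuous for strong resolvent convergence [1]. Affiliation is a symmetry condition. This suggests asking which symmetries can take the place of finite dimension in Theorem 1.1.

Let $G$ be a group of orthogonal transformations of $H$. A set or function is *invariant* if it is preserved by $G$. A mapping $T$ is *equivariant* if $T(gx)=gT(x)$ for all $g\in G$ and $x\in H$.

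**Definition 1.2.** The group $G$ has the *Galerkin property* if, whenever $C_1\subset C_2\subset\cdots$ and $K$ are invariant closed convex sets and $\bigcup_nC_n$ is dense in $H$, the set $\bigcup_n(C_n\cap K)$ is dense in $K$.

For the trivial group this says that $\dim H<\infty$. In general it excludes the invariant versions of the example above. We will show that there is no other obstruction, and that in their absence the condition on the limits can be weakened to
$$\overline{\operatorname{cone}}\,(\operatorname{dom}S-\operatorname{dom}T)=H.\tag{Q}$$
Condition (Q) holds for every $T$ as soon as $S$ is densely defined.

Under (Q) we use the *variational sum* $S+_vT$ of Attouch, Baillon and Théra [3]. Its graph consists of the points whose distance to $\operatorname{gph}(S_\lambda+T_\mu)$ tends to zero as $\lambda,\mu\to0$ with $\lambda,\mu\ge0$ and $\lambda+\mu>0$. It equals the graph closure $\overline{S+T}$ when the latter is maximal, and $\partial f+_v\partial h=\partial(f+h)$ for closed proper convex functions with proper sum [3]. The question of its maximality is discussed in [11].

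The main theorem is as follows.

**Theorem 1.3.** *The following statements are equivalent. In* (b) *and* (c), *$S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$ range over all convergent sequences of equivariant maximal monotone mappings.*

(a) *$G$ has the Galerkin property.*

(b) *If $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$ and the sums $S_n+T_n$ are maximal, then $S_n+T_n\xrightarrow{g}S+T$.*

(c) *If* (Q) *holds, then $S+_vT$ is maximal monotone. If in addition $S_n+_vT_n$ is maximal for large $n$, then*
$$S_n+_vT_n\xrightarrow{g}S+_vT.$$

The next theorem decides the Galerkin property in four cases.

**Theorem 1.4.**

(i) *If $G$ is compact in the strong operator topology, it has the Galerkin property if and only if each irreducible representation has finite multiplicity in $H$. In particular, the translations of $L^2(\mathbb T^d;\mathbb R^m)$ have it.*

(ii) *The rearrangements of $L^2([0,1];\mathbb R^m)$ by invertible measure-preserving transformations have it.*

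(iii) *The unitary group of a von Neumann algebra on a separable complex Hilbert space has it if and only if the commutant is finite.*

(iv) *The translations of $L^2(\mathbb R^d)$ do not have it.*

Part (i) covers periodic problems with constant coefficients. The equivariant mappings in (ii) are the Lagrangian form of totally dissipative fields on Wasserstein space, studied by Cavagnari, Savaré and Sodini [7, 8]. In both settings, maximality of the approximating sums comes for free.

**Corollary 1.5.** *Let $S$ and $T$ be equivariant and maximal monotone.*

(i) *For the translations of $L^2(\mathbb T^d;\mathbb R^m)$, condition* (Q) *holds if and only if, for all equivariant maximal monotone $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$, the sums $S_n+_vT_n$ are maximal for large $n$ and converge graphically to $S+_vT$.*

(ii) *For the rearrangements of $L^2([0,1];\mathbb R^m)$, let $F\cong\mathbb R^{2m}$ consist of the functions that are constant on each half of $[0,1]$. Then* (Q) *holds if and only if $0$ is interior in $F$ to $(F\cap\operatorname{dom}S)-(F\cap\operatorname{dom}T)$. In that case, for all equivariant maximal monotone $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$, the mappings $\overline{S+T}$ and, for large $n$, $\overline{S_n+T_n}$ are maximal, and $\overline{S_n+T_n}\xrightarrow{g}\overline{S+T}$.*

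For an illustration on the torus, let $S=\sum_jA_j\partial_j$ with constant symmetric matrices $A_j$. Let $T$ act pointwise by any maximal monotone mapping of $\mathbb R^m$, such as the normal cone mapping of a constraint. Approximate $S$ by vanishing viscosity or by the Fourier–Galerkin method, and $T$ by $T_{\lambda_n}$ with $\lambda_n\downarrow0$. All the resulting sums converge to the same maximal monotone mapping, whatever the relative speeds of the parameters.

Equivariance is required of the approximations as well as of the limits, so variable coefficients and finite elements are not covered. No symmetry is required of right-hand sides or solutions.

Section 2 turns the Galerkin property into a uniform statement by a category argument. Theorem 1.3 is proved in Section 3, and Theorem 1.4 and Corollary 1.5 in Section 4. Section 5 treats convex functions and product formulas.

## 2. UNIFORM ABSORPTION

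The proof in [17] rests on the fact that a polytope around the origin still contains a fixed ball after its vertices are moved slightly. This section finds a substitute for that fact.

Let $\mathcal A$ be the closure of $\operatorname{co}G$ in the weak operator topology. We call its elements *averages*. It is a compact metrizable convex set of linear contractions, closed under products, and $\mathcal Az$ is the smallest invariant closed convex set containing $z$.

We let $G$ and $\mathcal A$ act on $H^p$ coordinatewise. Since closed convex sets are weakly closed, averages map every invariant closed convex set into itself. Hence
$$\theta(a\xi)\le\theta(\xi)\qquad(a\in\mathcal A)\tag{2.1}$$
for every invariant closed convex function $\theta$ on $H^p$. The Galerkin property can be restated as follows: for $C_n$ as in Definition 1.2, $z\in H$ and $\varepsilon>0$,
$$\text{some }a\in\mathcal A\text{ satisfies }\ |az-z|\le\varepsilon\ \text{ and }\ az\in\textstyle\bigcup_nC_n.\tag{2.2}$$

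A set is *$\delta$-near* a finite set $W$ if it meets the closed ball of radius $\delta$ about each point of $W$. Call $z_0\in H$ *stable* if for every $\varepsilon>0$ there are a finite set $W$ and a $\delta>0$ with the following property. If $D$ is an invariant closed convex set that is $\delta$-near $W$, and $|z-z_0|\le\delta$, then some average satisfies $az\in D$ and $|az-z|\le\varepsilon$.

**Lemma 2.1.** *If $G$ has the Galerkin property, the points $z_0$ such that both $z_0$ and $-z_0$ are stable are dense in $H$.*

*Proof.* In the completely metrizable space $H\times H^{\mathbb N}$, let $Z_{jk}$ be the set of $(z,(w_i))$ for which there are $a,b_1,\dots,b_k\in\mathcal A$ and convex weights $\alpha_1,\dots,\alpha_k$ with
$$az=\sum_{i=1}^k\alpha_ib_iw_i,\qquad |az-z|\le1/j.$$
This set is closed. Indeed, $\mathcal A$ is sequentially compact, and $a_nz_n\to az$ weakly whenever $a_n\to a$ in $\mathcal A$ and $z_n\to z$ strongly.

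The sets $C_k=\operatorname{co}\bigcup_{i\le k}\mathcal Aw_i$ are invariant, convex and weakly compact. If the sequence $(w_i)$ is dense in $H$, then (2.2) gives $(z,(w_i))\in\bigcup_kZ_{jk}$ for all $z$ and $j$. Dense sequences form a residual subset of $H^{\mathbb N}$, and the boundary of each $Z_{jk}$ is nowhere dense. Therefore
$$Z=\bigcap_j\bigcup_k\operatorname{int}Z_{jk}$$
is residual.

If $(z_0,(w_i))\in Z$, then $z_0$ is stable. To see this, take $j\ge1/\varepsilon$ and a $k$ for which the point is interior to $Z_{jk}$. Put $W=\{w_1,\dots,w_k\}$. Membership in $Z_{jk}$ survives perturbations of $z_0,w_1,\dots,w_k$ of some size $\delta$. An invariant closed convex set containing the perturbed points $w_i'$ contains every combination $\sum\alpha_ib_iw_i'$, as required.

The intersection of $Z$ with its image under $(z,(w_i))\mapsto(-z,(w_i))$ is residual. Its projection to $H$ is therefore dense. $\square$

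**Theorem 2.2.** *Assume that $G$ has the Galerkin property. Let $L$ be an invariant closed subspace, $y\in H$ and $\varepsilon>0$. Then there are a finite set $W\subset L$ and a $\delta>0$ with the following property. If $D\subset L$ is an invariant closed convex set that is $\delta$-near $W$, then for each $z\in L$ with $|z|\le\delta$ some average satisfies*
$$az\in D,\qquad |ay-y|\le\varepsilon.$$

*Proof.* Suppose first that $L=H$. Choose $z_0$ with $|z_0-y|\le\varepsilon/4$ such that $\pm z_0$ are stable. Take $(W_2,\delta_2)$ for the point $-z_0$ and the tolerance $\varepsilon/4$, with $\delta_2\le\varepsilon/4$. Then take $(W_1,\delta_1)$ for the point $z_0$ and the tolerance $\delta_2/3$, with $\delta_1\le\delta_2/3$. Put $W=W_1\cup W_2$ and $\delta=\delta_1/2$.

Given $D$ and $z$, stability of $z_0$ provides an average $a_1$ that sends $z_0+2z$ into $D$ and moves it by at most $\delta_2/3$. Thus
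$$|a_1z_0-z_0|\le\delta_2/3+2\delta_1\le\delta_2.$$
Stability of $-z_0$ now provides an average $a_2$ that sends $-a_1z_0$ into $D$ and moves it by at most $\varepsilon/4$.

Let $a=a_2a_1$. Both $a(z_0+2z)$ and $-az_0$ belong to $D$, and so does their midpoint $az$. Moreover $|az_0-z_0|\le\varepsilon/2$, whence $|ay-y|\le\varepsilon$.

For general $L$, replace $W$ by $P_LW$ and apply what was just proved to $D+L^\perp$. Since $az\in L$, we obtain $az\in D$. $\square$

We use the theorem to turn approximate solutions of a linear constraint into exact ones.

**Lemma 2.3.** *Assume that $G$ has the Galerkin property. Let $\theta_n:H^p\to\mathbb R\cup\{+\infty\}$ be invariant closed convex functions. Let $\Lambda_n\xi=\sum_ic_{ni}\xi^i$, where the scalars $c_{ni}$ converge as $n\to\infty$, and let $\Lambda$ be the limit mapping. Denote by $B$ the set of limits of convergent sequences $\zeta_n$ with $\limsup\theta_n(\zeta_n)<\infty$. Suppose that $B\ne\emptyset$ and that $L=\overline{\operatorname{cone}}\,\Lambda B$ is a subspace containing every $\Lambda_n(\operatorname{dom}\theta_n)$.*

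*Then $0\in\operatorname{cl}\Lambda B$. Moreover, let $y\in H$ and $\xi_n\in\operatorname{dom}\theta_n$ with $\Lambda_n\xi_n\to0$. Then for large $n$ there are $a_n\in\mathcal A$, $s_n\in(0,1)$ and $\tilde\xi_n\in H^p$ such that $a_ny\to y$, $s_n\to0$ and*
$$\Lambda_n\tilde\xi_n=0,\qquad \tilde\xi_n-(1-s_n)a_n\xi_n\to0,\qquad \theta_n(\tilde\xi_n)\le(1-s_n)\theta_n(\xi_n)+o(1).$$

*Proof.* The set $B$ is convex and invariant, so $L$ is invariant. If $0\notin\operatorname{cl}\Lambda B$, strict separation would put $\Lambda B$, and hence its cone, in a proper half-space of $L$. Thus $0\in\operatorname{cl}\Lambda B$. The sets $\rho\operatorname{cl}\Lambda B$ therefore increase with $\rho$, and their union is dense in $L$.

Fix $\varepsilon\in(0,1)$ and take $W,\delta$ from Theorem 2.2. Choose $\rho>0$ such that $\rho\Lambda B$ is $\delta/2$-near $W$. By the definition of $B$, there is a $k\ge1$ such that for large $n$ the set
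$$D_n=\rho\Lambda_n\{\zeta: |\zeta|\le k,\ \theta_n(\zeta)\le k\}$$
is $\delta$-near $W$. It is an invariant weakly compact convex subset of $L$.

Put $s=\varepsilon/k$ and $z_n=-\rho s^{-1}(1-s)\Lambda_n\xi_n$. For large $n$ we have $|z_n|\le\delta$. Theorem 2.2 then gives an average $a$ with $|ay-y|\le\varepsilon$ and $az_n=\rho\Lambda_n\zeta$, where $|\zeta|\le k$ and $\theta_n(\zeta)\le k$. Set
$$\tilde\xi_n=(1-s)a\xi_n+s\zeta.$$
Since $a$ commutes with $\Lambda_n$, we have $\Lambda_n\tilde\xi_n=0$. Also $|s\zeta|\le\varepsilon$, and convexity together with (2.1) gives $\theta_n(\tilde\xi_n)\le(1-s)\theta_n(\xi_n)+\varepsilon$. It remains to let $\varepsilon=\varepsilon_n$ tend to zero sufficiently slowly. $\square$

The converse implications will use the following normalization.

**Lemma 2.4.** *If $G$ lacks the Galerkin property, then Definition 1.2 fails for sets $C_n$ and $K$ that all contain $0$.*

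*Proof.* Let (2.2) fail for nonempty sets $C_n$ and a point $z$. The element of least norm in $C_1$ is fixed by $G$. Subtracting it from the sets and from $z$, we may assume that $0\in C_1$, and then $z\ne0$.

Consider the sets $\frac12C_n$ and $K=\operatorname{co}(\{0\}\cup\mathcal Az)$. Suppose that points $\alpha_na_nz\in K\cap\frac12C_n$, with $0\le\alpha_n\le1$ and $a_n\in\mathcal A$, tend to $z$. Then $\alpha_n\to1$ and $a_nz\to z$. As soon as $\alpha_n\ge1/2$ we have $a_nz\in C_n$, a contradiction. $\square$

## 3. GRAPHICAL CONVERGENCE OF SUMS

Averages need not preserve the graph of an equivariant mapping, so we replace the graph by a convex function. For maximal monotone $T$, let $\psi_T$ be the largest closed convex function on $H\times H$ that is at most $\langle x,u\rangle$ on $\operatorname{gph}T$, and put
$$\gamma_T(x,u)=\psi_T(x,u)-\langle x,u\rangle.$$
Such representations go back to Fitzpatrick [9]; see also Penot [18]. They were applied to convergence in [19] and to equivariant mappings in [7].

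For $(p,p^*)\in\operatorname{gph}T$, the affine function $\langle x,p^*\rangle+\langle p,u\rangle-\langle p,p^*\rangle$ competes in the definition of $\psi_T$. Hence
$$\gamma_T(x,u)\ge\langle p-x,u-p^*\rangle\qquad\text{for all }(p,p^*)\in\operatorname{gph}T.\tag{3.1}$$
By maximality $\gamma_T\ge0$, and $\gamma_T$ vanishes on $\operatorname{gph}T$. Since $\operatorname{cl}\operatorname{dom}T$ is convex, $\psi_T(x,u)<\infty$ implies $x\in\operatorname{cl}\operatorname{dom}T$. If $T$ is equivariant, then $\psi_T$ is invariant.

Given $S,T$ and $y\in H$, define the *residual* of $\xi=(x,u,x',v)$ by
$$e_y(\xi)=\gamma_S(x,u)+\gamma_T(x',v)+\tfrac12|x+u+v-y|^2.$$
Residuals of this kind underlie the convex-analytic proof of Minty's theorem in [22]. The next estimate needs no symmetry. It is in the spirit of the comparison of extended and variational sums in [10].

**Lemma 3.1.** *Let $S,T$ be maximal monotone, $\lambda,\mu\ge0$ and $\lambda+\mu>0$. Write $y=p+p^*+q^*$ with $p^*\in S_\lambda(p)$ and $q^*\in T_\mu(p)$. For every $\xi=(x,u,x,v)$,*
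$$|p-x|^2+\lambda|p^*|^2+\mu|q^*|^2\le2e_y(\xi)+\lambda|u|^2+\mu|v|^2.\tag{3.2}$$
*Consequently, $S+_vT$ is maximal if*
$$\inf_{x,u,v}e_y(x,u,x,v)=0\qquad\text{for every }y\in H.\tag{3.3}$$
*Whenever $S+_vT$ is maximal, one has*
$$|J_{S+_vT}\,y-x|^2\le2e_y(x,u,x,v).\tag{3.4}$$

*Proof.* We have $p^*\in S(p-\lambda p^*)$. By (3.1),
$$\gamma_S(x,u)\ge\langle p-x,u-p^*\rangle+\tfrac\lambda2\bigl(|p^*|^2-|u|^2\bigr),$$
and similarly for $T$. Adding the two inequalities gives (3.2), because
$$\langle p-x,u+v-p^*-q^*\rangle\ge\tfrac12|p-x|^2-\tfrac12|x+u+v-y|^2.\tag{3.5}$$

Under (3.3), inequality (3.2) shows that $p=J_{S_\lambda+T_\mu}y$ is Cauchy as $\lambda,\mu\to0$. The limit is firmly nonexpansive in $y$, so it is the resolvent of a maximal monotone mapping. That mapping is contained in the monotone mapping $S+_vT$ and therefore equals it.

If $S+_vT$ is maximal, then $p\to J_{S+_vT}\,y$, and (3.4) is the limit of (3.2). $\square$

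To apply Lemma 2.3, put
$$\theta(\xi)=\psi_S(x,u)+\psi_T(x',v),\qquad q_y(x,w)=\tfrac12|x|^2+\tfrac12|w|^2-\langle x+w,y\rangle+\tfrac12|y|^2.$$
Then
$$\Phi_y(\xi):=\theta(\xi)+q_y(x,u+v)=e_y(\xi)+\langle x'-x,v\rangle.\tag{3.6}$$
We write $\theta_n$, $e_y^n$ and $\Phi_y^n$ for the functions associated with $S_n,T_n$.

Suppose that Lemma 2.3 is applied to $\xi_n=(x_n,u_n,x_n',v_n)$, and that $x_n$, $w_n=u_n+v_n$ and $\theta_n(\xi_n)$ are bounded. The contractions $b_n=(1-s_n)a_n$ satisfy $b_ny\to y$. Hence $b_n^*y\to y$, since $|b_n^*y-y|^2\le2\langle y-b_ny,y\rangle$. Now
$$q_y(b_nx_n,b_nw_n)\le q_y(x_n,w_n)+\langle x_n+w_n,y-b_n^*y\rangle,$$
and $q_y$ is Lipschitz on bounded sets. It follows that
$$\Phi^n_y(\tilde\xi_n)\le\Phi^n_y(\xi_n)+o(1).\tag{3.7}$$
No bound on $u_n$ or $v_n$ separately has been used.

**Proposition 3.2.** *Assume that $G$ has the Galerkin property. If $S,T$ are equivariant maximal monotone mappings and $\overline{\operatorname{cone}}\,(\operatorname{dom}S-\operatorname{dom}T)$ is a subspace, then* (3.3) *holds.*

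*Proof.* We use Lemma 2.3 with $\theta_n=\theta$ and $\Lambda_n\xi=\Lambda\xi=x-x'$. Here $B=\operatorname{dom}\theta$, and $\Lambda B$ lies between $\operatorname{dom}S-\operatorname{dom}T$ and its closure. The hypotheses of the lemma are therefore satisfied. Since $0\in\operatorname{cl}\Lambda B$, a first application gives a point $\xi^0\in\operatorname{dom}\theta$ with $\Lambda\xi^0=0$.

Fix $y$, let $\mu_n\downarrow0$, and solve
$$y=x_n+u_n+v_n,\qquad u_n\in S(x_n),\quad v_n=T_{\mu_n}(x_n).$$
By (3.2) applied to $\xi^0$, the sequences $x_n$ and $\mu_n|v_n|^2$ are bounded. The point $\xi_n=(x_n,u_n,x_n-\mu_nv_n,v_n)$ belongs to $\operatorname{gph}S\times\operatorname{gph}T$, and $\Lambda\xi_n=\mu_nv_n\to0$. Both $u_n+v_n=y-x_n$ and
$$\theta(\xi_n)=\langle x_n,y-x_n\rangle-\mu_n|v_n|^2$$
are bounded. By (3.6), $\Phi_y(\xi_n)=-\mu_n|v_n|^2\le0$.

Lemma 2.3 and (3.7) now give $\tilde\xi_n$ with $\Lambda\tilde\xi_n=0$ and $e_y(\tilde\xi_n)=\Phi_y(\tilde\xi_n)\le o(1)$. $\square$

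The parameters $\tau_n$ in the next statement will be needed in Section 5.

**Proposition 3.3.** *Assume that $G$ has the Galerkin property. Let $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$ be equivariant maximal monotone mappings with* (Q), *and put $R=S+_vT$. Let $y\in H$, $\varepsilon>0$ and $\tau_n\to0$. Then there is a bounded sequence $\tilde\xi_n=(x_n,u_n,x_n',v_n)$, defined for large $n$, such that*
$$x_n'=x_n+\tau_n(u_n+v_n),\qquad \limsup e_y^n(\tilde\xi_n)\le\varepsilon,\qquad \limsup|x_n-J_Ry|\le\sqrt{2\varepsilon}.$$

*Proof.* By Proposition 3.2, $R$ is maximal and there is a point $\xi=(x,u,x,v)$ with $e_y(\xi)<\varepsilon$. Put $\bar x=J_Ry$. By (3.4), $|x-\bar x|\le\sqrt{2\varepsilon}$.

The upper epi-limit
$$\zeta\mapsto\inf\{\limsup\psi_{S_n}(\zeta_n):\zeta_n\to\zeta\}$$
is closed and convex. By graphical convergence it is at most the inner product on $\operatorname{gph}S$, so it is at most $\psi_S$ everywhere. The same holds for $T$. Hence there are $\xi_n\to\xi$ with $\limsup\Phi_y^n(\xi_n)\le\varepsilon$. The values $\theta_n(\xi_n)$ are bounded for large $n$, since $\gamma_{S_n},\gamma_{T_n}\ge0$.

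Apply Lemma 2.3 with
$$\Lambda_n(x,u,x',v)=x-x'+\tau_n(u+v).$$
The set $B$ contains $\operatorname{gph}S\times\operatorname{gph}T$, so $L=H$ by (Q). We obtain $\tilde\xi_n=a_n\xi+o(1)$ with $\Lambda_n\tilde\xi_n=0$ and $a_ny\to y$. This sequence is bounded, so (3.6) and (3.7) give the bound on $e_y^n$.

It remains to show that $a_n\bar x\to\bar x$. The resolvent $J_R$ is equivariant and nonexpansive. For $g\in G$, therefore,
$$\langle\bar x-g\bar x,\bar x\rangle=\tfrac12|g\bar x-\bar x|^2\le\tfrac12|gy-y|^2=\langle y-gy,y\rangle.$$
The outer terms are affine and weakly continuous in $g$, so the inequality between them extends to $\mathcal A$. Since $a_n$ is a contraction,
$$\tfrac12|a_n\bar x-\bar x|^2\le\langle\bar x-a_n\bar x,\bar x\rangle\le\langle y-a_ny,y\rangle\to0.\qquad\square$$

*Proof of Theorem 1.3.* (a)$\Rightarrow$(c). Maximality of $R=S+_vT$ follows from Proposition 3.2 and Lemma 3.1. Take $\tau_n=0$ in Proposition 3.3 and apply (3.4) to $S_n,T_n$. This gives
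$$\limsup|J_{S_n+_vT_n}\,y-J_Ry|\le2\sqrt{2\varepsilon}$$
for all $y$ and $\varepsilon$, so the resolvents converge.

(c)$\Rightarrow$(b). The interiority condition implies (Q), and it makes $S+T$ maximal [4]. All the sums in (b) thus coincide with the variational sums.

(b)$\Rightarrow$(a). Suppose that (a) fails. By Lemma 2.4 there are sets $C_n,K$ as in Definition 1.2, all containing $0$, a point $z\in K$ and an $\eta>0$ such that
$$\operatorname{dist}(z,C_n\cap K)>\eta\qquad\text{for all }n.\tag{3.8}$$
Let $T_n=N_K$ and $S_n=\nu_n(I-P_{C_n})$ with $\nu_n>0$. These mappings are equivariant and their sums are maximal. Whatever the choice of $\nu_n$, we have $S_n\xrightarrow{g}0$, because $S_n$ vanishes on $C_n$.

The point $J_{S_n+N_K}z$ minimizes $|x-z|^2+\nu_n\operatorname{dist}(x,C_n)^2$ over $K$. For fixed $n$ it tends to $P_{C_n\cap K}z$ as $\nu_n\to\infty$. We can therefore choose $\nu_n$ so that $|J_{S_n+N_K}z-z|>\eta$. Since $J_{N_K}z=z$, statement (b) fails. $\square$

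## 4. GROUPS WITH THE GALERKIN PROPERTY

We begin with a sufficient condition and an obstruction.

**Lemma 4.1.** (i) *If each $z\in H$ is a limit of points $az$ with $a$ an average of finite rank, then $G$ has the Galerkin property.*

(ii) *If a nonsurjective linear isometry $V$ of $H$ commutes with $G$, then $G$ lacks the Galerkin property.*

*Proof.* (i) Let $D=\bigcup_nC_n$ and let $a\in\mathcal A$ have finite rank. The set $aD$ is convex and dense in the finite-dimensional space $aH$, so it equals $aH$. Thus $az\in aD\subset D$, which gives (2.2).

(ii) The space $Y=(VH)^\perp$ is nonzero and invariant, and the spaces $V^kY$ are mutually orthogonal. Put
$$C_n=\Bigl(\bigoplus_{k\ge n}V^kY\Bigr)^\perp,\qquad K=\Bigl\{\sum_{k\ge0}2^{-k}V^kw:w\in Y\Bigr\}.$$
These are invariant closed subspaces, $\bigcup_nC_n$ is dense, and $C_n\cap K=\{0\}\ne K$. $\square$

*Proof of Theorem 1.4.* (i) If some multiplicity is infinite, shifting the copies of that representation gives an isometry as in Lemma 4.1(ii).

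Suppose that all multiplicities are finite. By the Peter–Weyl theorem, every continuous probability density on $G$ is a uniform limit of probability densities $\phi$ that are finite sums of coefficients of finite-dimensional representations. (Approximate its square root, then square and normalize.) The average $\int\phi(g)g\,dg$ has range in finitely many isotypic components, so it has finite rank. Starting from densities concentrated near the identity, we obtain the hypothesis of Lemma 4.1(i).

(ii) Let $F_N$ be the space of functions that are constant on each of $N$ equal subintervals. The projection $P_{F_N}$ is the mean of the rearrangements that rotate these subintervals independently, so it is an average. Since $P_{F_N}z\to z$, Lemma 4.1(i) applies.

(iii) Let $G$ be the unitary group of $M$. We use standard facts about von Neumann algebras [23]. If $M'$ is not finite, it contains a nonsurjective isometry, and Lemma 4.1(ii) applies.

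Suppose that $M'$ is finite, and let $\operatorname{tr}$ be a faithful normal tracial state on it. By the Russo–Dye theorem, $\mathcal A$ is the unit ball of $M$. For $w\in H$, let $\omega_w$ be the functional $c\mapsto\langle cw,w\rangle$ on $M'$.

If $\omega_\zeta\le\sum_{i=1}^j\omega_{w_i}$, then $(cw_1,\dots,cw_j)\mapsto c\zeta$ extends to a contraction $H^j\to H$ that intertwines $M'$. Thus $\zeta=\sum_ib_iw_i$ with $b_i\in\mathcal A$. In particular, if every $jw_i$ belongs to $D=\bigcup_nC_n$, then $\zeta\in D$. Since $D$ is dense, the corresponding functionals $\omega=\sum_i\omega_{w_i}$ are norm dense among the positive normal functionals. Each of them has the property
$$\omega_\zeta\le\omega\ \Longrightarrow\ \zeta\in D.\tag{4.1}$$

Fix $z$ and $\varepsilon>0$, and let $h$ be the density of $\omega_z$ with respect to the trace. Choose $r>0$ so that $h_r=h1_{[0,r]}(h)$ satisfies $\operatorname{tr}(h-h_r)\le\varepsilon$. Choose $\omega$ with (4.1) and $\|\omega-2r\operatorname{tr}\|\le\varepsilon$, and let $k$ be its density. The projection $e=1_{[r,\infty)}(k)$ satisfies
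$$re\le k,\qquad r\operatorname{tr}(1-e)\le\varepsilon.$$
Let $f$ be the projection onto the kernel of $(1-e)h_r^{1/2}$. By polar decomposition, $\operatorname{tr}(1-f)\le\operatorname{tr}(1-e)$. The element $l=h_r^{1/2}fh_r^{1/2}$ satisfies
$$l\le h,\qquad l=ele\le re\le k,\qquad \operatorname{tr}(h-l)\le2\varepsilon.$$

Since $\operatorname{tr}(l\,\cdot)\le\omega_z$, the commutant Radon–Nikodym theorem gives $a\in M$ with $0\le a\le1$ and $\omega_{az}=\operatorname{tr}(l\,\cdot)$. By (4.1), $az\in D$. Finally,
$$|z-az|^2\le\langle(1-a^2)z,z\rangle=\operatorname{tr}(h-l)\le2\varepsilon.$$
This proves (2.2).

(iv) Let $C_n=\{x\in L^2:\|x\|_{L^1}\le n\}$. Let $K$ consist of the functions whose Fourier transforms vanish outside a fixed symmetric, compact, nowhere dense set of positive measure. Integrable functions have continuous Fourier transforms, so $C_n\cap K=\{0\}\ne K$. $\square$

In (iv) the complex commutant is abelian, hence finite. Finiteness of the commutant, which suffices in the linear theory, is therefore not enough for nonlinear mappings.

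*Proof of Corollary 1.5.* In both cases, every invariant closed convex cone $L$ containing the constants is a subspace. Indeed, let $w$ be in the polar cone of $L$ and let $x\in L$. Then $w$ is orthogonal to the constants. In case (i), the continuous function $g\mapsto\langle w,gx\rangle$ is nonpositive and has mean zero, so $\langle w,x\rangle=0$. In case (ii), apply this reasoning to $P_{F_N}x$ and the permutations of the $N$ subintervals, and let $N\to\infty$.

Let $E$ be the projection onto the constants, which is an average. Put
$$D=\operatorname{cl}(\operatorname{dom}S-\operatorname{dom}T),\qquad D_n=\operatorname{cl}(\operatorname{dom}S_n-\operatorname{dom}T_n).$$
Under (Q), the origin is interior in $\mathbb R^m$ to a polytope with vertices in $ED$. These vertices are limits of points of the convex sets $ED_n\subset D_n$. For large $n$, therefore, $\overline{\operatorname{cone}}\,D_n$ contains the constants and is a subspace. By Proposition 3.2, $S_n+_vT_n$ is maximal, and Theorem 1.3 gives convergence.

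(i) It remains to prove that (Q) is necessary. If $0\notin\operatorname{int}ED$, there is a nonzero constant $c$ with $\langle c,\cdot\rangle\ge0$ on $D$. The domains of $S_n=S(\cdot-c/n)$ and $T$ then have disjoint closures, so $S_n+_vT$ is empty.

If $0\in\operatorname{int}ED$ but (Q) fails, then $L=\overline{\operatorname{cone}}\,D$ is a proper subspace containing the constants, and $S+_vT$ is maximal. The space $L^\perp$ contains an invariant plane $Y$ on which $G$ acts by nontrivial rotations. The projection of $\operatorname{dom}S$ to $Y$ is a single invariant point, hence $0$, and likewise for $T$. On $Y^\perp\oplus Y$ we thus have
$$S=S'\oplus N_{\{0\}},\qquad T=T'\oplus N_{\{0\}}.$$
Let $\Theta$ be a rotation of $Y$ through a right angle. The equivariant mappings $S_n=S'\oplus n\Theta$ and $T_n=T'\oplus(-n\Theta)$ converge to $S$ and $T$. But $S_n+_vT_n=(S'+_vT')\oplus0$ for every $n$, and this differs from $S+_vT$.

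(ii) We show that $\overline{S+T}$ is maximal whenever $\overline{\operatorname{cone}}\,D$ is a subspace; this also applies to $S_n,T_n$ for large $n$. We pass to finitely many particles, as in [8].

The space $F_N$ is the fixed space of a subgroup of $G$, so all resolvents of $S$ preserve it. Hence $\operatorname{gph}S\cap(F_N\times F_N)$ defines a maximal monotone mapping $S^N$ on $F_N$, with
$$\operatorname{cl}\operatorname{dom}S^N=F_N\cap\operatorname{cl}\operatorname{dom}S=P_{F_N}(\operatorname{cl}\operatorname{dom}S).\tag{4.2}$$
Define $T^N$ in the same way. By (4.2), the difference of the closed domains generates a subspace, so their relative interiors meet. Thus $S^N+T^N$ is maximal [21, 12.44]. The range of $I+S+T$ contains every $F_N$ and is dense, so $\overline{S+T}$ is maximal.

If (Q) holds, then (4.2) with $N=2$ and the near convexity of domains [21, 12.41] give the stated interiority in $F=F_2$. Conversely, that interiority puts $F_2$ in $\overline{\operatorname{cone}}\,D$. This invariant closed convex cone then contains $c1_A$ for every $c\in\mathbb R^m$ and every set $A$ of measure $1/2$. Such functions span a dense subspace, so (Q) holds. $\square$

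## 5. CONNECTIONS WITH EPI-CONVERGENCE AND PRODUCT FORMULAS

Closed proper convex functions $f_n$ converge to $f$ in the *Mosco sense* if two conditions hold at every $x$. First, $\liminf f_n(x_n)\ge f(x)$ whenever $x_n\to x$ weakly. Second, $f_n(x_n)\to f(x)$ for some sequence $x_n\to x$ strongly. For the trivial group in finite dimensions, the following is a theorem of McLinden and Bergstrom [14].

**Theorem 5.1.** *The group $G$ has the Galerkin property if and only if the following holds. Whenever invariant closed proper convex functions satisfy $f_n\to f$ and $h_n\to h$ in the Mosco sense and $\overline{\operatorname{cone}}\,(\operatorname{dom}f-\operatorname{dom}h)=H$, the sum $f+h$ is proper and $f_n+h_n\to f+h$ in the Mosco sense.*

*Proof.* Assume the Galerkin property, and let $\Lambda_n(x,x')=x-x'$. Lemma 2.3, applied to the constant sequence $f(x)+h(x')$, shows that $f+h$ is proper. The lower limit inequality passes directly to sums.

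Let $x\in\operatorname{dom}(f+h)$, and choose $x_n,x_n'\to x$ with $f_n(x_n)\to f(x)$ and $h_n(x_n')\to h(x)$. Apply Lemma 2.3 with $\theta_n(p,p')=f_n(p)+h_n(p')$, $\xi_n=(x_n,x_n')$ and $y=x$. We obtain $\tilde x_n=a_nx+o(1)\to x$ with
$$\limsup(f_n+h_n)(\tilde x_n)\le(f+h)(x).$$

For the converse, take the indicator functions of $C_n$ and $K$. $\square$

Let $e^{-tR}$ denote the semigroup on $\operatorname{cl}\operatorname{dom}R$ generated by a maximal monotone $R$. Trotter's formula for nonlinear semigroups is known for subdifferentials (Kato and Masuda [12]) and when the closure of the sum is maximal (Kobayashi [13]). We will use the following result [6, Chapter IV].

**Theorem 5.2** (Brézis and Pazy). *Let $W_t:H\to H$ be nonexpansive, and let $(I-W_t)/t\xrightarrow{g}R$ as $t\downarrow0$, with $R$ maximal monotone. Then $W_{t/n}^{\,n}x\to e^{-tR}x$ for all $t>0$ and $x\in\operatorname{cl}\operatorname{dom}R$.*

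**Theorem 5.3.** *The group $G$ has the Galerkin property if and only if the following holds. Let $U_t,V_t:H\to H$ be equivariant and nonexpansive, with*
$$(I-U_t)/t\xrightarrow{g}S,\qquad (I-V_t)/t\xrightarrow{g}T\qquad(t\downarrow0),$$
*where $S,T$ are maximal monotone and satisfy* (Q). *Then $R=S+_vT$ is maximal, and*
$$(U_{t/n}V_{t/n})^nx\to e^{-tR}x\qquad(t>0,\ x\in\operatorname{cl}\operatorname{dom}R).$$

*Proof.* Assume the Galerkin property. For a nonexpansive $W$, let $M(W,t)$ be the mapping with graph
$$\Bigl\{\Bigl(\frac{z+Wz}2,\frac{z-Wz}t\Bigr):z\in H\Bigr\}.$$
It is maximal monotone by Minty's theorem. Its graph is the image of that of $(I-W)/t$ under $(z,w)\mapsto(z-tw/2,w)$, so the two have the same graphical limits as $t\downarrow0$.

Let $t_n\downarrow0$ and $\tau_n=t_n/2$, and put
$$S_n=M(U_{t_n},t_n),\qquad T_n=M(V_{t_n},t_n),\qquad R_n=M(U_{t_n}V_{t_n},t_n).$$
By Theorem 5.2 it suffices to prove that $p_n=J_{R_n}y$ tends to $J_Ry$ for every $y$.

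There are points $z_0$, $z_1=V_{t_n}z_0$ and $z_2=U_{t_n}z_1$ with $p_n=(z_0+z_2)/2$ and $y-p_n=(z_0-z_2)/t_n$. Setting $p^*=(z_1-z_2)/t_n$ and $q^*=(z_0-z_1)/t_n$, we have
$$y=p_n+p^*+q^*,\qquad p^*\in S_n(p_n-\tau_nq^*),\qquad q^*\in T_n(p_n+\tau_np^*).$$

Take $\tilde\xi_n$ from Proposition 3.3 and put $c_n=x_n+\tau_nv_n$. Then $x_n=c_n-\tau_nv_n$ and $x_n'=c_n+\tau_nu_n$. When the inequalities (3.1) for $S_n$ and $T_n$ are added, the terms containing $\tau_n$ cancel, leaving
$$\gamma_{S_n}(x_n,u_n)+\gamma_{T_n}(x_n',v_n)\ge\langle p_n-c_n,u_n+v_n-p^*-q^*\rangle.$$
Since $c_n-x_n\to0$, inequality (3.5) gives $\limsup|p_n-x_n|^2\le2\varepsilon$. Hence $\limsup|p_n-J_Ry|\le2\sqrt{2\varepsilon}$ for every $\varepsilon>0$.

Conversely, suppose that the Galerkin property fails, and take $C_n,K,z$ as in (3.8). For fixed $n$, the iterates $(P_{C_n}P_K)^kz$ converge weakly to a point of $C_n\cap K$ [5]. So there are integers $k_1<k_2<\cdots$ with
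$$|(P_{C_n}P_K)^{k_n}z-z|>\eta.$$
Let $V_t=P_K$, and let $U_t=P_{C_n}$ for $1/k_{n+1}<t\le1/k_n$. Then $S=0$ and $T=R=N_K$. The products $(U_{1/k_n}V_{1/k_n})^{k_n}z$ stay away from $e^{-R}z=z$. $\square$

We end with a nonlinear counterpart of the additive part of the results in [15, 1].

**Corollary 5.4.** *Assume that $G$ has the Galerkin property. The densely defined equivariant maximal monotone mappings form a commutative semigroup under $+_v$, and this operation is jointly continuous for graphical convergence. Any two such mappings satisfy*
$$\bigl(e^{-tS/n}e^{-tT/n}\bigr)^nx\to e^{-t(S+_vT)}x\qquad(t>0,\ x\in H).$$

*Proof.* Condition (Q) is automatic, so Theorem 1.3 gives maximality and continuity. A maximal monotone $R$ is densely defined exactly when $\lambda R\xrightarrow{g}0$ as $\lambda\downarrow0$. Since
$$\lambda(S+_vT)=\lambda S+_v\lambda T\xrightarrow{g}0,$$
the sum is densely defined.

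For three mappings $R,S,T$, Theorem 1.3 shows that $R_\lambda+S_\lambda+T_\lambda$ converges both to $(R+_vS)+_vT$ and to $R+_v(S+_vT)$. This proves associativity.

Finally, $(I-e^{-tS})/t\xrightarrow{g}S$ for densely defined $S$; see [6, Chapter IV] and [20]. Theorem 5.3 therefore gives the product formula. $\square$
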